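\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\gnn}{\textsc{Gnn}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Tight Logarithmic Lower Bound for\\ One-Shot Distributed Serving with Mobile Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed serving with mobile servers (DSMS), the processors of a network exchange messages to arrange their requests into queues behind $k$ servers. For one-shot executions, in which all requests appear at the same time, Ghodselahi, Kuhn, and Turau gave a randomized protocol whose communication cost is $O(\log n)$-competitive on every $n$-node network. We show that this is optimal. There are unweighted networks on which every randomized protocol has competitive ratio $\Omega(\log n)$, already with one server and $O(\log n)$ simultaneous requests. The bound holds against an oblivious adversary, and it allows synchronous rounds, a global clock, shared randomness, and unbounded messages. To our knowledge, earlier one-shot lower bounds applied only to particular protocols or to routes fixed in advance.

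We also determine the dependence on the other parameters. With at most $q$ requests, the optimal randomized one-shot ratio on worst-case networks is $\Theta(\min\{q,\log(n-k+1)\})$ if an adversary places the servers, and $\Theta(\min\{q,\log(2n/k)\})$ if the protocol designer places them. The hard networks are towers of $O(\log^* n)$ random graphs with rapidly growing degrees.
\end{abstract}

\section{Introduction}

Consider a network of $n$ processors, $k$ of which hold a mobile server. At time $0$, some processors invoke requests, and each of them knows only about its own. The requests have to be arranged into $k$ queues, one behind each server, so that every request is known to its predecessor. A protocol pays for the messages that it sends. It is compared with an offline solution that knows all requests and sends one message from each request to its predecessor. This is the one-shot case of the \emph{distributed serving with mobile servers} (DSMS) problem of Ghodselahi, Kuhn, and Turau~\cite{GKT}. For $k=1$ it is one-shot distributed queuing under communication cost.

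\para{The known bounds:} The \gnn\ protocol of~\cite{GKT} is optimal for one-shot executions on hierarchically well-separated trees (HSTs). A random tree embedding makes it $O(\log n)$-competitive on general networks. The same paper gives a lower bound of $\Omega(\max\{k,\log n/\log\log n\})$, but for sequential requests chosen by an adaptive adversary. That bound does not apply to one-shot executions. It therefore leaves open whether the logarithmic loss belongs to the problem or only to the use of a tree.

\para{What a general protocol can do:} A protocol need not follow fixed routes. A request can probe its surroundings, and requests that have met can pool their budgets and search together. With a clock, some requests can wait while others explore and leave information behind. Simultaneous arrival helps the protocol, because the protocol then decides in which order the requests act.

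Random regular graphs, the usual source of hard instances, leave two cheap strategies. If the degree $\Delta$ is small, a request can probe all its neighbors. If $\Delta$ is large, the diameter is $O(\log n/\log\Delta)$ and a request can go straight to a server. The cheaper of these costs $O(\log n/\log\log n)$. A tight bound needs a network that defeats both strategies and everything between them.

\subsection{Our Contribution}

Our main result is a lower bound for all protocols. Throughout, competitive ratios are taken in expectation, against an oblivious adversary, and without an additive term (see Section~\ref{sec:model}).

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that for all $1\le k<n$ and $q\ge1$, some unweighted $n$-node network has the following property. Wherever the $k$ servers are placed, every randomized protocol for one-shot DSMS with at most $q$ requests has competitive ratio at least $c\cdot\min\{q,\log(2n/k)\}$. This holds even with synchronous rounds, a global clock, shared randomness, unbounded messages, and full knowledge of the network and the server positions.
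\end{theorem}

Thus the $O(\log n)$ bound of~\cite[Theorem~1.2]{GKT} is optimal whenever $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For up to $\log(2n/k)$ requests, no protocol improves by more than a constant factor on the worst-case ratio of sending every request separately to its nearest server.

When there are many well-placed servers, the upper bound can be improved, and a suitable choice of tree for \gnn\ matches Theorem~\ref{th:lower}. For a set $S\ne V$ of server positions, let
\[
\beta(S):=\max_{v\notin S}\bigl|\{u: d(u,v)<d(v,S)/2\}\bigr|.
\]

\begin{theorem}\label{th:upper}
For every weighted $n$-node network and every set $S$ of $k<n$ server positions, \gnn\ on a suitable random HST is $O(\log(2\beta(S)))$-competitive for one-shot executions, even with asynchronous communication. Every $S$ satisfies $\beta(S)\le n-k$, and some $S$ satisfies $\beta(S)\le n/k$.
\end{theorem}

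\begin{corollary}\label{co:tight}
Let $1\le k<n$ and $q\ge 1$. On worst-case $n$-node networks, the optimal randomized competitive ratio of one-shot DSMS with at most $q$ requests is $\Theta(\min\{q,\log(2n/k)\})$ for the best placement of the servers and $\Theta(\min\{q,\log(n-k+1)\})$ for the worst placement. Both statements hold for synchronous and for asynchronous communication.
\end{corollary}

\subsection{Further Related Work}

\para{Queuing, tracking, and the distributed $k$-server problem:} Herlihy, Tirthapura, and Wattenhofer~\cite{HTW} analyzed one-shot executions of the \textsc{Arrow} protocol on a tree. Ghodselahi and Kuhn~\cite{GK} proved that \textsc{Arrow} on a random HST is $O(\log n)$-competitive for a latency objective. For unrestricted protocols, the closest lower bounds are the $\Omega(\log n/\log\log n)$ bound of Alon, Kalai, Ricklin, and Stockmeyer~\cite{AKRS} for tracking a mobile user, and the bound of Bartal and Ros\'en~\cite{BR} on which the lower bound of~\cite{GKT} rests. Both concern sequential requests. We share with~\cite{AKRS} the observation that a search proceeds blindly until it touches a node that others have informed.

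\para{Universal Steiner trees:} If each node fixes its route to a root before the requests are known, the union of the used routes can be $\Omega(\log n)$ times heavier than an optimal Steiner tree~\cite{JLNRS}. Bhalgat, Chakrabarty, and Khanna~\cite{BCK} proved this for randomized routes and $O(\log n)$ requests; see also~\cite{GKSS}. Their requests lie along a walk in a constant-degree expander. Our requests also lie along a short path. Their instances, however, let each request find the adjacent ones at constant cost, and their argument does not cover routes that react to such discoveries.

\para{Metric properties of random graphs:} The fact that small subgraphs of a random graph can be turned into forests by rare random cuts is due to Arora et al.~\cite{ALNRRV}; see also~\cite{CMM}. Lemmas~\ref{le:sparse} and~\ref{le:cells} adapt it to our graphs. Lemma~\ref{le:repeats} says that one random graph does not map well into an independent one. This theme appears in work on a question of Kleinberg~\cite{MN15,ADTT}, though we use none of the theorems there. The proof of Theorem~\ref{th:upper} combines known tools: partitions whose scale is the distance to a fixed set~\cite{CKR,LN}, and density nets~\cite{CDG}.

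\section{Model, Problem Statement, and Preliminaries}\label{sec:model}

\subsection{Communication Model}

The network is a connected graph on a set $V$ of $n$ nodes, with edge weights at least $1$ and shortest-path metric $d$. As in~\cite{GKT}, a message over an edge costs its latency. The latency equals the edge weight in a synchronous execution and is at most the edge weight in an asynchronous one. Synchronous lower bounds therefore apply to asynchronous systems as well.

Our hard networks are unweighted, so they operate in rounds, and every message costs $1$. Once the shared random string is fixed, what a node sends is an arbitrary function of its identity, the round number, whether it has a request, and the messages it has received so far with their arrival times.

\subsection{The One-Shot DSMS Problem}

The servers start on a known set $S$ of $k$ nodes. The input is the set $R\subseteq V$ of nodes that invoke a request at time $0$; several requests at one node can be queued locally. A protocol must split $R$ into $k$ queues, each headed by a dummy request at a node of $S$. The node of every request, including the dummy ones, must learn the node of its successor. We require correctness with probability $1$.

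Let $\cost(R)$ be the total cost of the messages sent. Let $\opt(R)$ be the minimum, over all choices of queues, of the sum of the distances between consecutive requests. A protocol is \emph{$\gamma$-competitive} if $\E[\cost(R)]\le\gamma\cdot\opt(R)$ for all $R$ with $|R|\le q$. An additive term depending on the network would make the one-shot problem trivial.

\subsection{Preliminaries}

We write $[a]=\{1,\dots,a\}$, and $\log$ is binary. Norms of functions on a finite set refer to the uniform probability measure. We use two properties of protocols with a finite competitive ratio. Both hold for almost every random string.

\begin{itemize}
\item[(A)] \emph{A node that has no request and has received no message sends nothing.} Its history is the same as for $R=\emptyset$, where the cost must be $0$.
\item[(B)] \emph{Every requesting node is connected to $S$ by edges that carry messages.} Otherwise, some component of the message graph contains requests but no server. One of these requests has its predecessor outside the component. Deleting all requests of the component changes no history outside it, so that predecessor would name a successor that does not exist.
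\end{itemize}

\section{A Tower of Random Graphs}

\subsection{Description of the Tower}

\para{Parameters:} Let $K_1$ be a sufficiently large integer constant, and let $m$ be sufficiently large in terms of $K_1$. Put $K_{i+1}:=2^{\lceil\sqrt{K_i}\rceil}$, and let $t$ be the first index with $K_t\ge m$. Then $K_{i+1}\ge K_i^2$ and $2\le t=O(\log^*m)$. For $i\in[t]$ define
\[
\alpha_i:=K_i^{-3},\qquad d_i:=128\alpha_i^{-4},\qquad \Delta_i:=d_1\cdots d_i,\qquad \ell_i:=\lceil m/K_i\rceil,
\]
\[
N_{t+1}:=(\Delta_1+3)^{\lceil m/100^{t-1}\rceil},\qquad N_i:=N_{i+1}^{100}.
\]
The degrees $\Delta_i$ grow with $i$, while the sizes $N_i$ shrink. We have
\begin{equation}\label{eq:size}
N_2\ge(\Delta_1+3)^m,\qquad N_1\cdots N_t\le N_1^2\le(\Delta_1+3)^{400m}.
\end{equation}
For $i<t$ we have $\log(\Delta_{i+1}+3)=O(\sqrt{K_i})$, $\ell_i\le 2m/K_i$, and $\log N_{i+2}\ge m/100^i$. Since $K_i\ge K_1^{2^{i-1}}$, this gives
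\begin{equation}\label{eq:ball}
(\Delta_{i+1}+3)^{8\ell_i}\le N_{i+2}\qquad(i<t).
\end{equation}
Finally, $\log\Delta_t=O(\sqrt m)$ and $\log N_{t+1}\ge m^{1-o(1)}$, so
\begin{equation}\label{eq:small}
(m\Delta_t)^5\le N_{t+1}.
\end{equation}

\para{Spines and ports:} For $0\le i\le t$, a \emph{spine} of level $i$ is an element of $X_i:=[N_1]\times\dots\times[N_i]$. A \emph{port} of level $i$ is a tuple $\theta=(s,j_1,\dots,j_i)\in[m]\times[d_1]\times\dots\times[d_i]$, and $s$ is its \emph{layer}. We write $x|_h$ and $\theta|_h$ for the truncations to level $h$, and we say that an object lies \emph{above} its truncations. The port obtained by appending $j$ to $\theta$ is $\theta j$. Objects of level $t$ are called \emph{top} objects. For every port $\theta$ of level $i\ge1$, choose an independent uniformly random permutation $p_\theta$ of $[N_i]$.

\para{The graphs:} The multigraph $G_i$ has \emph{spine nodes} $(x,s)$ and \emph{leaves} $\langle x,s\rangle$, for $x\in X_i$ and $s\in[m]$. The nodes $(x,1),\dots,(x,m)$ form a path, the path of $x$. For each spine $x$ and each port $\theta$ of level $i$ and layer $s$, an edge joins $(x,s)$ to the leaf
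\[
x\theta:=\bigl\langle (p_{\theta|_1}(x_1),\dots,p_{\theta|_i}(x_i)),\,s\bigr\rangle .
\]
A leaf thus has $\Delta_i$ incident edges. The multigraph $H_i$ is defined in the same way with only the $i$-th coordinate. Its nodes are $(a,s)$ and $\langle a,s\rangle$ for $a\in[N_i]$, and port $\theta$ joins $(a,s)$ to $\langle p_\theta(a),s\rangle$. The \emph{label} of a node of $G_i$ is the node of $H_i$ obtained by keeping its $i$-th coordinate. The following facts are immediate.

\begin{itemize}
\item Truncation $w\mapsto w|_h$ maps edges of $G_i$ to edges of $G_h$. It preserves connectivity and does not increase distances.
\item The label map is a covering: it maps the edges at a node of $G_i$ bijectively to the edges at its label.
\item If $u$ is a spine of level $h$ and $\theta$ is a top port, then $x\mapsto x\theta$ is a bijection from the top spines above $u$ to the top leaves above $u(\theta|_h)$.
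\item All degrees in $G_i$ and $H_i$ are at most $\Delta_i+2$. By~\eqref{eq:ball}, for $i<t$, a ball of radius $8\ell_i$ in $G_{i+1}$ or $H_{i+1}$ has at most $N_{i+2}$ nodes.
\end{itemize}

A \emph{slot} of level $i$ is a pair $(\theta,b)$, where $\theta$ is a port of level $i-1$ and $b\in[N_i]$. Its \emph{members} are $v_j:=p_{\theta j}^{-1}(b)$ for $j\in[d_i]$, counted with multiplicity. To interpret them, fix a spine $u$ of level $i-1$ and identify the level-$i$ spines above $u$ with $[N_i]$. Then $v_j$ is the spine whose port $\theta j$ leads to the leaf above $u\theta$ with last coordinate $b$.

\subsection{Properties of the Tower}

We need three properties of the permutations. For the first, fix a level $i$ and a set $Z\subseteq[N_i]$ of density $z=|Z|/N_i$. A slot is \emph{overloaded} if more than $(z+\alpha_i/2)d_i$ of its members lie in $Z$. A port $\theta$ of level $i-1$ is \emph{bad} if more than $\alpha_iz^2N_i/2$ of the slots $(\theta,b)$ are overloaded.

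\begin{lemma}\label{le:overload}
Let $i\in[t]$. With probability at least $1-1/N_i$, for every $Z\subseteq[N_i]$ the bad ports have at most $\alpha_i|Z|$ overloaded slots in total.
\end{lemma}

\begin{proof}
We drop the index $i$ and put $a=\alpha/2$. Fix $Z$ with $0<z\le1-a$; other sets have no overloaded slots. Let $D$ be the relative entropy, in nats, of a Bernoulli$(z+a)$ distribution with respect to a Bernoulli$(z)$ distribution. Pinsker's inequality gives $D\ge2a^2$, and the definition gives $D\ge a\ln(1/z)-\ln2\ge a\ln(e/z)-2$. Hence $a\ln(e/z)\le D(1+a^{-2})$, and so $D\ge(\alpha^3/16)\ln(e/z)$.

Fix $h$ slots of one port. Their total number of members in $Z$ is a sum of $d$ independent hypergeometric variables. Its moment generating function is at most that of a binomial variable with parameters $dh$ and $z$~\cite[Theorem~4]{Hoe}. All $h$ slots are therefore overloaded with probability at most $e^{-dhD}\le\lambda^{2h}$, where $\lambda:=(z/e)^{4/\alpha}$.

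Different ports are independent, and there are at most $N$ of them by~\eqref{eq:small}. We sum over the possible sets of overloaded slots of the bad ports. The probability that $Z$ violates the claim is at most
\[
\lambda^{\alpha|Z|}\Bigl(1+\sum_{h>\alpha z^2N/2}\binom Nh\lambda^h\Bigr)^{N}.
\]
In the sum, $\binom Nh\lambda^h\le(2e\lambda/(\alpha z^2))^h\le(z/2)^h$, so the sum is at most $z$. The displayed bound is thus at most $(z/e)^{4|Z|}e^{|Z|}$. There are at most $(e/z)^{|Z|}$ sets of this size. The total failure probability is at most $\sum_{r=1}^N(r/N)^{3r}e^{-2r}\le1/N$.
\end{proof}

\begin{lemma}\label{le:sparse}
Let $i<t$ and $M=N_{i+2}$. With probability at least $1-1/M$, every subgraph of $H_{i+1}$ with $v\le M^{12}$ nodes has at most $(1+1/\ell_i)v$ edges.
\end{lemma}

\begin{proof}
Put $N=N_{i+1}=M^{100}$ and $\Delta=\Delta_{i+1}$. If a violating subgraph exists, then a connected one exists. Choose a spanning tree of it that contains all of its path edges. At least $h:=\lfloor v/\ell_i\rfloor+2$ edges remain, and all of them are port edges.

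The tree is described by a starting node and a walk around the tree, in which each step names a port or a direction along a path. There are at most $2mN(\Delta+2)^{2v}\le M^{101}M^{h-1}$ descriptions. Follow the walk and expose the permutation values that it uses. Then name $h$ further edges by their spine nodes and ports, in at most $(v\Delta)^h$ ways. When such an edge is exposed, it ends in the tree with probability at most $2v/N$. Since $2v^2\Delta/N\le M^{-75}$, the failure probability for a given $v$ is at most $M^{100-74h}\le M^{-48}$. Summing over $v$ proves the lemma.
\end{proof}

For the third property, let $i<t$ and $M=N_{i+2}$. Two nodes of $H_{i+1}$ are \emph{close} if their distance is at most $8\ell_i$, and two sets are close if they contain close nodes. A \emph{list system} assigns to each $v\in[N_i]$ a set $\Pi_v$ of at most $M^2$ nodes of $H_{i+1}$, such that each node lies in at most $N_i/M^7$ of the sets. A triple $(\theta,b,j)$ is a \emph{repeat} if, in the level-$i$ slot $(\theta,b)$, the list $\Pi_{v_j}$ is close to $\Pi_{v_{j'}}$ for some $j'<j$.

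\begin{lemma}\label{le:repeats}
Let $i<t$ and $M=N_{i+2}$. With probability at least $1-1/M$, every list system has at most $40(N_i+\sum_v|\Pi_v|)$ repeats.
\end{lemma}

\begin{proof}
Condition on $H_{i+1}$, which is independent of the permutations of level $i$. Put $N=N_i$. The number of list systems of total size $r$ is at most $2^{N+r}(2mN_{i+1})^r\le M^{102(N+r)}$. Fix one, and fix $h=40(N+r)$ of the $m\Delta_iN$ triples. There are at most $(m\Delta_i)^h$ choices of triples.

Expose the permutations $p_{\theta j}$ in increasing order of $j$. Given the earlier ones, $(\theta,b,j)$ is a repeat only if $p_{\theta j}^{-1}(b)$ falls into a known set of size at most $d_i\cdot M^2\cdot M\cdot N/M^7$. For $h'$ given values of $b$, this has probability at most $(ed_i/M^4)^{h'}$, because $N(N-1)\cdots(N-h'+1)\ge(N/e)^{h'}$. So the list system has $h$ repeats with probability at most $(em\Delta_id_i/M^4)^h\le M^{-120(N+r)}$. A union bound over $r$ and the list systems finishes the proof.
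\end{proof}

The failure probabilities add up to at most $3t/N_{t+1}<1$. \emph{From now on we fix permutations for which all three lemmas hold at all levels.}

\section{Analysis in a Nutshell}

The hard input chooses a top spine $x$ and places at most one request in each layer, at a random leaf next to the path of $x$. The offline cost is $O(m)$. A request at a leaf $y$ explores a connected set $T_y$ of $m$ nodes on its own, unless the rest of the execution touches $T_y$. We allow the rest of the execution to know $x$ and to visit $m^2$ nodes. Our main technical result says that it still misses $T_y$ for most leaves $y$ next to $x$.

Call a set of nodes of $G_t$ \emph{admissible} if it has at most $m^2$ nodes and induces at most $m$ components.

\begin{theorem}\label{th:meet}
For every top leaf $y$, let $T_y\ni y$ be a connected set of at most $m$ nodes of $G_t$. For every top spine $x$, let $A_x$ be admissible. If $x$ and the top port $\theta$ are independent and uniform, then
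\[
\Pr[\,T_{x\theta}\cap A_x\ne\emptyset\,]\le 1/8 .
\]
\end{theorem}

Here is the idea of the proof. The top degree is much larger than $m$, so a leaf and a spine cannot find each other by probing. They can only meet at nodes that are chosen by many spines with the same first $t-1$ coordinates. There are few such nodes. Small sets in $H_t$ are nearly forests, so these nodes can be grouped into \emph{cells}, and each $T_y$ meets only $O(K_{t-1})$ cells. Counted in cells, the budget of a leaf has dropped from $m$ to $O(K_{t-1})$. The much smaller degree $d_{t-1}$ now suffices to repeat the argument one level lower. In the end, the meeting nodes would have to be shared by spines that are too far apart in $G_1$. Level $i$ adds only $O(m/100^i)$ bits to the name of a node, which keeps $\log n$ linear in $m$.

Two difficulties arise. First, a single cell may serve all $m$ layers, while the low levels have constant degree. We need a sampling inequality whose total error over the layers does not grow with $m$; this is Lemma~\ref{le:sampling}. Second, $N_i$ is much larger than $H_{i+1}$. Each spine of level $i$ has few meeting nodes, but together their labels can fill $H_{i+1}$. We therefore use one common partition only for labels that many spines share, and we treat the remaining labels with Lemma~\ref{le:repeats}.

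\section{Analysis}

This section proves Theorem~\ref{th:meet}. The constants hidden in $O(\cdot)$ do not depend on $K_1$, $i$, or $m$.

\subsection{Cells}

\begin{lemma}\label{le:cells}
Let $i<t$ and $M=N_{i+2}$. Let $W$ be a set of nodes of $G_{i+1}$ with at most $M^{11}$ distinct labels. There is a random partition of $W$ into cells of diameter at most $3\ell_i$ in $G_{i+1}$, such that every connected set $Q$ of nodes of $G_{i+1}$ meets at most $1+6|Q|/\ell_i$ cells in expectation.
\end{lemma}

\begin{proof}
Put $\ell=\ell_i$. Let $F$ be the subgraph of $H_{i+1}$ induced by the nodes within distance $\ell$ of a label of $W$. It has at most $M^{12}$ nodes. By Lemma~\ref{le:sparse} and Hall's theorem, each edge of $F$ can distribute a weight of $\ell/(\ell+1)$ to its endpoints so that no node receives more than $1$. This fractional bipartite matching between edges and nodes is a convex combination of matchings. Draw one of them and keep the matched edges. Each edge is deleted with probability at most $1/\ell$.

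Let $\tilde F$ be the preimage of $F$ in $G_{i+1}$, and keep the preimages of the kept edges. Since the label map is a covering, the kept edges of $\tilde F$ are again matched to distinct endpoints. Every component thus contains at most one cycle. From each cycle longer than $\ell$, delete a uniformly random edge. Root each component at its cycle if it has one, and at an arbitrary node otherwise. Choose a uniform residue modulo $\ell$, and delete the edges between depths $h$ and $h+1$ for all $h$ in this residue class. The remaining components have diameter at most $3\ell$, and each edge of $\tilde F$ has been deleted with probability at most $3/\ell$. The cells are the nonempty intersections of the components with $W$.

Now walk around a spanning tree of $Q$, using fewer than $2|Q|$ steps. Consider two consecutive visits to $W$ that are $r$ steps apart. If $r\le\ell$, the walk between them lies in $\tilde F$, so they are in different cells with probability at most $3r/\ell$. If $r>\ell$, this bound is trivial. Summing along the walk proves the lemma.
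\end{proof}

\subsection{Sampling Through Several Levels}

Let $u$ be a spine of level $h$, and let $Z$ be a set that consists of a fraction $z$ of the top spines above $u$. For a port $\theta$ of level $h$ and a top leaf $y$ above $u\theta$, let $\varphi_\theta(y)$ be the fraction of top ports $\theta'$ above $\theta$ for which the spine $x$ with $x\theta'=y$ belongs to $Z$. Put $a_h:=\sum_{i=h+1}^t\alpha_i$.

\begin{lemma}\label{le:sampling}
There are nonnegative functions $f_\theta\le1$ and $g_\theta$ on the top leaves above $u\theta$ such that
\[
\varphi_\theta\le a_h+f_\theta+g_\theta\quad\text{and}\quad\|f_\theta\|_2\le z\quad\text{for every }\theta,
\qquad\text{and}\qquad \E_\theta\|g_\theta\|_1\le a_hz/m .
\]
\end{lemma}

\begin{proof}
We first treat a single level $i$ and write $\alpha,d,N$ for $\alpha_i,d_i,N_i$. Let $F:[N]\to[0,1]$ have mean $z$. For a slot $(\theta,b)$, let $J(\theta,b)$ consist of all $j\in[d]$ except $\alpha d$ indices with the largest values $F(v_j)$. We claim that there are nonnegative functions $f'_\theta,g'_\theta$ on $[N]$ with
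\begin{equation}\label{eq:onestep}
\frac1d\sum_{j\in J(\theta,b)}F(v_j)\le f'_\theta(b)+g'_\theta(b),\qquad
\|f'_\theta\|_2\le z,\qquad \sum_\theta\|g'_\theta\|_1\le\alpha z .
\end{equation}
Suppose that $F$ is the indicator of a set. On slots that are not overloaded, put $(f',g')=((z-\alpha/2)_+,0)$. On overloaded slots, put $(f',g')=(0,1)$ if the port is bad and $(1,0)$ otherwise. The first inequality is clear. The second holds because $(z-\alpha/2)_+^2+\alpha z^2/2\le z^2$, and the third is Lemma~\ref{le:overload}. For general $F$, let $n_r$ be the number of members of the slot with $F(v_j)>r$. The left side of~\eqref{eq:onestep} equals $\int_0^1(n_r/d-\alpha)_+\,dr$. So we can integrate the functions obtained for the sets $\{F>r\}$ and apply Minkowski's inequality.

We now use downward induction on $h$. For $h=t$, take $f_\theta=z$ and $g_\theta=0$. Let $h<t$ and $i=h+1$. Identify the level-$i$ spines above $u$ with $[N]$, and let $F(v)$ be the density of $Z$ above $v$. Consider a top leaf $y$ above $u\theta$ whose $i$-th coordinate is $b$. For each member $v_j$ of the slot $(\theta,b)$, the induction hypothesis for the spine $v_j$ and the port $\theta j$ gives functions $f_j,g_j$. Averaging over $j$ and using $f_j\le1$, we get
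\[
\varphi_\theta(y)\le a_i+\alpha+\psi(y)+\frac1d\sum_{j}g_j(y),\qquad\text{where }\ \psi(y):=\frac1d\sum_{j\in J(\theta,b)}f_j(y).
\]
For fixed $b$, the $2$-norm of $\psi$ over the remaining coordinates of $y$ is at most $f'_\theta(b)+g'_\theta(b)$, by~\eqref{eq:onestep}. With the convention $0/0=0$, define
\[
f_\theta:=\frac{f'_\theta(b)}{f'_\theta(b)+g'_\theta(b)}\,\psi,\qquad
g_\theta:=\frac{g'_\theta(b)}{f'_\theta(b)+g'_\theta(b)}\,\psi+\frac1d\sum_jg_j .
\]
Then $f_\theta\le 1$ and $\|f_\theta\|_2\le\|f'_\theta\|_2\le z$. The first term of $g_\theta$ has $1$-norm at most $\|g'_\theta\|_1$. This averages to at most $\alpha z/m$, since there are at least $m$ ports. For uniform $(\theta,b,j)$, the pair $(v_j,\theta j)$ is uniform. So the second term averages to at most $a_i\E[F]/m=a_iz/m$.
\end{proof}

\subsection{Classifying the Meeting Nodes}

Fix the sets $T_y$ and $A_x$ of Theorem~\ref{th:meet}. Let $A_x^\circ$ consist of the nodes of $A_x$ within distance $m$ of the path of $x$. Then $T_{x\theta}\cap A_x\subseteq A_x^\circ$. For a spine $u$ of any level and a set $C$ of nodes of some $G_h$, let $\rho(u,C)$ be the fraction of top spines $x$ above $u$ for which $A_x^\circ|_h$ meets $C$. For single nodes $w$ of $G_h$ we write $\rho(u,w)$, and we have $\sum_w\rho(u,w)\le m^2$. By convention, $G_{t+1}:=G_t$ and $w|_{t+1}:=w$.

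\para{Ranks:} For $w\in A_x^\circ$, the \emph{rank} of $(x,w)$ is the largest $i\in[t]$ such that
\begin{equation}\label{eq:rank}
\rho(x|_{i-1},w|_{i+1})<1/N_{i+1}.
\end{equation}
The rank exists. Indeed, at most $(\Delta_1+3)^m\le N_2$ spines of level $1$ pass within distance $m$ of $w|_1$. For $i=1$, the left side of~\eqref{eq:rank} is therefore at most $N_2/N_1<1/N_2$.

\para{Pools and popular labels:} Let $i<t$ and $M=N_{i+2}$. The \emph{pool} of a level-$i$ spine $v$ is the set of nodes $w$ of $G_{i+1}$ with $\rho(v,w)\ge1/M$. It has at most $m^2M\le M^2$ nodes. If $(x,w)$ has rank $i$, then~\eqref{eq:rank} fails for $i+1$. Truncating a node cannot decrease $\rho$, so $w|_{i+1}$ lies in the pool of $x|_i$.

Let $u$ be a spine of level $i-1$. A node of $H_{i+1}$ is \emph{popular} for $u$ if, for more than $N_i/M^7$ of the level-$i$ spines above $u$, it is the label of a pool node. At most $M^9$ nodes are popular for $u$.

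Let $\mathcal E_i$ be the event that for some $w\in T_{x\theta}\cap A_x^\circ$, the pair $(x,w)$ has rank $i$ and, if $i<t$, the label of $w|_{i+1}$ is popular for $x|_{i-1}$. For $i<t$, let $\mathcal E_i'$ be the same event with a label that is not popular.

\begin{lemma}\label{le:popular}
For every $i\in[t]$, $\Pr[\mathcal E_i]=O(1/K_i)$.
\end{lemma}

\begin{proof}
Put $K=K_i$ and condition on $x|_{i-1}=u$. Let $W$ consist of the nodes $w$ of $G_{i+1}$ that satisfy $\rho(u,w)<1/N_{i+1}$ and, if $i<t$, have a popular label. If $i<t$, partition $W$ by Lemma~\ref{le:cells}, independently of everything else; each cell then has at most $N_{i+2}$ nodes. If $i=t$, partition $W$ into single nodes and recall that $K\ge m$. In both cases the numbers $z_C:=\rho(u,C)$ satisfy
\[
z_C\le 1/N_{t+1},\qquad\sum_Cz_C\le m^2,\qquad \E\sum_Cz_C\le7Km,
\]
and each set $T_y|_{i+1}$ meets at most $7K$ cells in expectation. For the third inequality, apply Lemma~\ref{le:cells} to the truncation of each component of $A_x$.

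For each cell $C$, apply Lemma~\ref{le:sampling} to $u$ and the set of spines counted by $\rho(u,C)$. Given $\theta|_{i-1}=\vartheta$ and $x\theta=y$, the port $\theta$ is uniform above $\vartheta$. The conditional probability of $\mathcal E_i$ is thus at most
\[
\sum_{C\text{ meets }T_y|_{i+1}}\bigl(a_{i-1}+f^C_\vartheta(y)+g^C_\vartheta(y)\bigr).
\]
Average over $\vartheta$, over $y$ (which is uniform above $u\vartheta$), and over the partition. The first and third terms each contribute at most $7Ka_{i-1}\le14/K^2$. The sum has at most $m$ terms, so by Cauchy--Schwarz and~\eqref{eq:small}, the second contributes at most $\E\,(m\sum_Cz_C^2)^{1/2}\le(m^3/N_{t+1})^{1/2}\le1/K$.
\end{proof}

\begin{lemma}\label{le:rare}
For every $i<t$, $\Pr[\mathcal E_i']=O(1/K_i)$.
\end{lemma}

\begin{proof}
Write $K,d,N,\ell$ for $K_i,d_i,N_i,\ell_i$. Condition on $x|_{i-1}=u$, and identify the level-$i$ spines above $u$ with $[N]$. For each $v\in[N]$, apply Lemma~\ref{le:cells} to the nodes of its pool whose labels are not popular. We call the parts the cells of $v$. For such a cell $C$, put $z_C:=\rho(v,C)$. As before, the sum of $z_C$ over the cells of $v$ is at most $7Km$ in expectation. Apply Lemma~\ref{le:sampling} to $v$ and the set of spines counted by $z_C$, obtaining functions $f^C$ and $g^C$ for each port of level $i$.

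\emph{Step 1: Splitting $T_y$.} Cut a walk around a spanning tree of $T_y|_{i+1}$ into segments. This covers $T_y|_{i+1}$ by at most $2K$ connected \emph{pieces} of at most $\ell$ nodes each. A piece meets at most $7$ cells of any given spine in expectation.

Condition on $\theta|_{i-1}=\vartheta$ and $x\theta=y$. Let $b$ be the $i$-th coordinate of $y$, and let $v_1,\dots,v_d$ be the members of the slot $(\vartheta,b)$. Then $(x|_i,\theta|_i)=(v_j,\vartheta j)$ for a uniform $j$. For a piece $Q$, define
\[
\psi_j(Q):=\min\Bigl\{1,\sum_{C}f^C_{\vartheta j}(y)\Bigr\},
\]
where $C$ ranges over the cells of $v_j$ that meet $Q$. Given also $j$, the probability that $A_x^\circ|_{i+1}$ meets one of these cells is at most $\psi_j(Q)+\sum_C(a_i+g^C_{\vartheta j}(y))$. We sum over the pieces and average. Since $a_i\le K^{-3}$,
\begin{equation}\label{eq:split}
\Pr[\mathcal E_i'\mid u]\le2K\bigl(7a_i+7Ka_i+\E\Psi\bigr)=O(1/K)+2K\,\E\Psi,
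\qquad\Psi:=\max_Q\frac1d\sum_j\psi_j(Q).
\end{equation}

\emph{Step 2: A random list system.} Fix the partitions for now. Give each cell the label of one of its nodes, and call two cells close if their labels are close. Cells that meet a common piece are close, since their labels are at distance at most $7\ell$. Select each cell $C$ of each spine independently with probability $z_C$, and let $\Pi_v$ be the set of labels of the selected cells of $v$. These labels belong to pool nodes and are not popular, so every outcome is a list system.

Fix a slot and indices $j'<j$. Let $\pi$ be the probability that $\Pi_{v_j}$ and $\Pi_{v_{j'}}$ are close. We claim that, on average over the top leaves $y$ of this slot,
\begin{equation}\label{eq:pair}
\E_y\max_Q\psi_j(Q)\psi_{j'}(Q)\le10\pi .
\end{equation}
Below, $C$ is a cell of $v_j$ and $C'$ is a cell of $v_{j'}$, and we omit the ports $\vartheta j$ and $\vartheta j'$. If $v_j=v_{j'}$, then $\pi$ is the probability that $\Pi_{v_j}\neq\emptyset$, and the left side is at most $\min\{1,\sum_Cz_C\}\le2\pi$. So let $v_j\ne v_{j'}$.

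Call $C$ \emph{crowded} if the numbers $z_{C'}$ of the cells $C'$ close to it sum to at least $1$. Define crowded cells $C'$ symmetrically. Let $\mathcal P$ be the set of close pairs $(C,C')$ in which neither cell is crowded. For every piece $Q$,
\[
\psi_j(Q)\psi_{j'}(Q)\le\min\Bigl\{1,\ \sum_{C\text{ crowded}}f^C(y)+\sum_{C'\text{ crowded}}f^{C'}(y)+\sum_{(C,C')\in\mathcal P}f^C(y)f^{C'}(y)\Bigr\}.
\]
Lemma~\ref{le:sampling} and Cauchy--Schwarz give $\E f^C\le z_C$ and $\E f^Cf^{C'}\le z_Cz_{C'}$. The left side of~\eqref{eq:pair} is therefore at most $\min\{1,\sigma+\sigma'+\mu\}$, where $\sigma$ and $\sigma'$ are the sums of $z$ over the crowded cells on the two sides, and $\mu:=\sum_{\mathcal P}z_Cz_{C'}$.

Some crowded $C$ is selected with probability at least $(1-1/e)\min\{1,\sigma\}$. Given this, a cell close to it is selected with probability at least $1-1/e$. Hence $\min\{1,\sigma\}\le3\pi$, and the same holds for $\sigma'$. The number of selected pairs in $\mathcal P$ has mean $\mu$. Its second moment is at most $3\mu+\mu^2$, because no cell in these pairs is crowded. Thus $\pi\ge\mu/(3+\mu)\ge\min\{1,\mu\}/4$. This proves~\eqref{eq:pair}.

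\emph{Step 3: Counting repeats.} The probability $\pi$ is at most the probability that $(\vartheta,b,j)$ is a repeat. Expanding the square and using~\eqref{eq:pair}, we obtain for each slot
\[
\E_y\Psi^2\le\frac1d+\frac{20}d\sum_j\Pr[(\vartheta,b,j)\text{ is a repeat}].
\]
Now average over the slots and the partitions. There are $m\Delta_iN\ge mdN$ triples. By Lemma~\ref{le:repeats}, at most $40(N+7KmN)$ of them are repeats in expectation. Hence $\E\Psi^2=O(K/d)=O(K^{-11})$, and~\eqref{eq:split} gives the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:meet}}]
If $T_{x\theta}$ meets $A_x$, then one of the events $\mathcal E_i$ or $\mathcal E_i'$ occurs. By Lemmas~\ref{le:popular} and~\ref{le:rare}, this has probability $O(\sum_i1/K_i)=O(1/K_1)$, which is at most $1/8$ for large $K_1$.
\end{proof}

\section{Lower Bound for Protocols}

\para{The network:} A \emph{block} consists of a copy of $G_t$, with parallel edges merged, and one \emph{access path} for every top spine $x$. This path has $2m$ edges and joins $(x,1)$ to a common node, the \emph{hub}. We do not count the hub as part of the block. By~\eqref{eq:size}, a block has at most $2^{Bm}$ nodes for an absolute constant $B$. A \emph{hard network} consists of one or more blocks with the same hub, and any number of pendant nodes attached to the hub. Every node is within distance $3m$ of the hub.

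\begin{theorem}\label{th:block}
Suppose that some block of a hard network contains no server. Then every randomized protocol for one-shot DSMS with at most $m$ requests has competitive ratio at least $m/144$.
\end{theorem}

All requests will be at leaves of this block. Fix a random string for which the protocol is correct and satisfies (A) and (B) on all inputs. A node is \emph{awake} once it has a request or has received a message. Let $A(R)$ be the set of nodes that are ever awake on input $R$. If $R\ne\emptyset$, then (A) and (B) show that the edges carrying messages connect all of $A(R)$ to the hub. Hence $|A(R)|\le2\,\cost(R)$.

For a leaf $y$, let $T_y$ consist of the first $m$ nodes that wake up on input $\{y\}$, with ties broken arbitrarily. These nodes exist because the execution reaches the hub. They form a connected set containing $y$. Call $y\in R$ \emph{isolated} if $T_y\cap A(R\setminus\{y\})=\emptyset$.

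\begin{lemma}\label{le:isolated}
If $R$ has $I$ isolated requests, then $\cost(R)\ge(m-1)I$.
\end{lemma}

\begin{proof}
Let $y$ be isolated, and let $r_y$ be the round in which the last node of $T_y$ wakes up on input $\{y\}$. We claim that in each round $r<r_y$, the messages sent on input $R$ are those sent on input $\{y\}$ together with those sent on input $R\setminus\{y\}$. Assume this for the earlier rounds. A node that is awake in round $r$ on input $\{y\}$ belongs to $T_y$, so it never wakes up on input $R\setminus\{y\}$. Its history on input $R$ is thus its history on input $\{y\}$. Every other node is silent in round $r$ on input $\{y\}$, and it has the same history on inputs $R$ and $R\setminus\{y\}$. This proves the claim.

Charge to $y$ the messages sent before round $r_y$ on input $\{y\}$. There are at least $m-1$ of them, and they are also sent on input $R$. When one of them is sent on input $R$, consider the graph of the messages delivered so far. By the claim, the component of the sender contains $y$ and lies in $T_y$, so it contains no other request. Hence no message is charged twice.
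\end{proof}

For a top spine $x$ and a set $A$ of network nodes, let $\kappa(x,A)$ be the fraction of top ports $\theta$ with $T_{x\theta}\cap A\neq\emptyset$. Let $\kappa^*(x)$ be its maximum over all connected sets $A$ that contain the hub and have at most $m^2$ nodes.

\begin{lemma}\label{le:cover}
$\E_x\,\kappa^*(x)\le1/8$.
\end{lemma}

\begin{proof}
Project the network to the copy of $G_t$ in our block as follows. Nodes of $G_t$ stay in place. A node of an access path at distance less than $m$ from its endpoint in $G_t$ moves to that endpoint. All other nodes are discarded. No node of $T_y$ is discarded, and the projection of $T_y$ is connected. If $T_y$ meets $A$, then their projections meet.

Let $A$ attain $\kappa^*(x)$. Since $A$ is connected and contains the hub, each component of its projection has an access path whose $m$ discarded inner nodes all lie in $A$. The projection thus has at most $|A|/m\le m$ components, so it is admissible. Take it as $A_x$ and apply Theorem~\ref{th:meet}.
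\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:block}}]
Choose a uniform top spine $x$. Independently for each $s\in[m]$, choose a uniform top port $\theta_s$ of layer $s$ and a fair bit $\xi_s$. Put $y_s:=x\theta_s$ and $R:=\{y_s:\xi_s=1\}$. This distribution does not depend on the protocol. Any server is within distance $6m$ of the first request, and visiting the requests in the order of their layers costs at most $3m$ more. So $\opt(R)\le9m$.

Fix the random string as above, and suppose that $\E_R\,\cost(R)\le m^2/16$. By Markov's inequality, $\Pr[|A(R)|>m^2]\le1/8$. Lemma~\ref{le:cover} then gives $\E\,\kappa(x,A(R))\le1/4$. The bit $\xi_s$ is independent of the pair $(y_s,R\setminus\{y_s\})$, so the expected number of isolated requests is
\[
\sum_s\Pr[\xi_s=0,\ T_{y_s}\cap A(R)=\emptyset]
=\frac m2-\sum_s\Pr[\xi_s=0,\ T_{y_s}\cap A(R)\ne\emptyset].
\]
Given $x$, $R$, and $\xi_s=0$, the port $\theta_s$ is still uniform in its layer. The last sum is therefore at most $m\,\E\,\kappa(x,A(R))\le m/4$. Lemma~\ref{le:isolated} yields $\E_R\,\cost(R)\ge m(m-1)/4>m^2/16$, a contradiction.

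Thus $\E_R\,\cost(R)>m^2/16$ for almost every random string. Averaging over the strings, some fixed $R$ has expected cost at least $m^2/16\ge(m/144)\,\opt(R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Let $m:=\min\{q,\lfloor B^{-1}\log(n/(3k))\rfloor\}$. If $m$ is too small for the construction, then $\min\{q,\log(2n/k)\}=O(1)$. Any network will then do, since a single request forces ratio at least $1$ by (B). Otherwise take $k+1$ blocks and add pendant nodes until there are $n$ nodes. Every placement leaves some block without a server, and Theorem~\ref{th:block} applies.
\end{proof}

\section{A Matching Upper Bound}

We use three known results.

\begin{itemize}
\item[(F1)] On an HST, the one-shot cost of \gnn\ is at most the offline optimum in the tree metric, even with asynchronous communication~\cite[Theorem~1.3]{GKT}. Let $U\ge d$ be an ultrametric on $V$. Round it to an HST, host each inner node at one of its leaves, and scale by a constant so that every tree edge is at least as long as the distance between its hosts. Then \gnn\ has cost $O(\opt_U(R))$ on the network, where $\opt_U$ is the optimum under $U$.
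\item[(F2)] Every metric $d$ on $r$ points has a random ultrametric $U\ge d$ with $\E\,U(u,v)=O(\log(2r))\,d(u,v)$ for all $u,v$~\cite{FRT}.
\item[(F3)] For every $D>0$, every finite metric has a random partition into sets of diameter at most $D$ that separates $u$ and $v$ with probability $O(\log(2r))\,d(u,v)/D$, where $r$ is the number of points within distance $D$ of $u$ (\cite{CKR,FRT}; see~\cite[Lemma~3.1]{MN07}).
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
Write $\beta=\beta(S)$ and $h(v)=d(v,S)$. Choose $\eta\in[0,1)$ uniformly and put $L_j:=2^{j+\eta}$ for $j\in\mathbb Z$. \emph{Band} $j$ consists of the nodes with $L_j\le h(v)<2L_j$. Partition it by (F3) into clusters of diameter at most $L_j/4$. A ball of this radius around a node of the band has at most $\beta$ nodes, and so does every cluster. Assign each cluster to a server nearest to one of its nodes. All nodes of the cluster are within distance $3L_j$ of that server. Give the cluster height $6L_j$. Each server forms a cluster of height $0$ that is assigned to itself.

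Define $U$ as follows. Inside a cluster of band $j$, use (F2) and truncate the distances at $L_j/4$. Between different clusters of the same server, use the larger of the two heights. Between clusters of different servers, use one number that exceeds all heights and the diameter of the network. Then $U$ is an ultrametric, $U\ge d$, and $U(v,S)\le6h(v)$.

Let $u,v$ be consecutive in an optimal solution for $d$, with $h(u)\ge h(v)$. If they share a cluster, join them directly. This contributes $O(\log(2\beta))\,d(u,v)$ to the expected $U$-weight. Otherwise join each of them to its server, at weight at most $12h(u)$. If $d(u,v)\ge h(u)/2$, this weight is $O(d(u,v))$. If not, then $h(v)>h(u)/2$, and the nodes lie in different bands with probability at most $\log(h(u)/h(v))=O(d(u,v)/h(u))$. By (F3), they lie in different clusters of one band with probability $O(\log(2\beta))\,d(u,v)/h(u)$. In all cases the expected weight is $O(\log(2\beta))\,d(u,v)$.

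The chosen edges connect every request to $S$. Extract a forest with one server in each tree, and traverse each tree in depth-first order. This shows that $\E\,\opt_U(R)=O(\log(2\beta))\,\opt(R)$, and (F1) gives the competitive ratio.

The balls in the definition of $\beta$ contain no server, so $\beta\le n-k$. For the last claim, let $r(v)$ be the least radius at which the closed ball around $v$ has at least $n/k$ nodes. Scan the nodes by increasing $r(v)$, and select a node if its ball is disjoint from those of the nodes selected before. At most $k$ nodes are selected. Place servers on them, and place any remaining servers arbitrarily. Then $h(v)\le2r(v)$ for all $v$, which gives $\beta\le n/k$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:tight}}]
Let each request go to its nearest node of $S$, which forwards it to the current tail of its queue. This costs at most $2\sum_{v\in R}d(v,S)\le2q\,\opt(R)$. Together with Theorem~\ref{th:upper}, this gives both upper bounds. The lower bound for the best placement is Theorem~\ref{th:lower}. For the worst placement, take one block with $m=\min\{q,\lfloor B^{-1}\log(n-k)\rfloor\}$, add pendant nodes, and put all servers outside the block. Theorem~\ref{th:block} applies if $m$ is large enough, and otherwise the claimed bound is a constant.
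\end{proof}

\end{document}
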